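# PAIRS TRADING WITH OPPORTUNITY COST: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor holds a spread which follows an Ornstein–Uhlenbeck process, pays an opportunity cost at a constant nonnegative rate, and must liquidate at a given negative stop-loss level. Lindberg (2014) showed that, if the drift at the stop-loss level exceeds the cost rate, it is optimal to take profit at a single barrier, and he computed the value function. We give a short, self-contained proof. For each starting point we bound the payoff by one explicit smooth function, so that the verification needs only the ordinary Itô formula. The same bound shows that the barrier is strictly decreasing in the stop-loss level and in the cost rate, as long as the drift condition holds.

*Keywords:* Optimal stopping; pairs trading; opportunity cost; stop-loss; Ornstein–Uhlenbeck process

2020 Mathematics Subject Classification: Primary 60G40; 91G80

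## 1. Introduction

In a pair trade, an investor buys one asset and shorts another, expecting the spread between them to return to its usual level. Waiting for this ties up capital, and a stop-loss rule may end the trade first. The question is when to take the profit.

For an Ornstein–Uhlenbeck spread, this question was answered in [5], and a discounted version with transaction costs is treated in [8]. Lindberg [9] added a constant opportunity cost. His proof solves a free-boundary problem and pastes the solution to the payoff at the barrier. The pasted function is not twice differentiable, so he applies a generalized Itô formula, separates the two sides of the barrier, and shows that the remainder is a supermartingale.

The present note proves the results of [9] without pasting. We consider the functions $F$ which make $F(X(t))-ct$ a local martingale and are tangent to the payoff at some point. If that point is at or above the barrier, then $F$ dominates the payoff on the whole state space. We take the point of tangency to be the larger of the starting point and the barrier. One application of the ordinary Itô formula then covers every starting point, with no remainder term. The domination also gives the monotonicity of the barrier, for which [9] uses the implicit function theorem and a further integral inequality.

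The principle of bounding a payoff by a martingale is not new. It underlies the method of Beibel and Lerche [1] and the harmonic function technique of Christensen and Irle [4]; see also [2, Theorem 4.1], where the majorant may depend on the starting point. Constant running costs are treated in this spirit in [3] and [7]. Nonnegative solutions with a double zero, like our $G(\cdot,p)$ below, appear in the general theory of Guerra, Nunes and Oliveira [6]. Our contribution is to reduce the problem in [9] to an elementary sign check on one explicit function. No result from these papers, or from general optimal stopping theory, is used.

Section 2 states the problem. Section 3 contains the solution and the monotonicity of the barrier.

## 2. The optimal stopping problem

Let $W$ be a Brownian motion, and let the spread satisfy

$$dX(t)=-\mu X(t)\,dt+\sigma\,dW(t),\qquad X(0)=x,$$

with $\mu,\sigma>0$. Fix a cost rate $c\ge 0$ and a stop-loss level $B<0$, and write

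$$\tau_B=\inf\{t\ge0: X(t)\le B\},\qquad \tau^b=\inf\{t\ge 0:X(t)\ge b\}.$$

The problem is to find

$$V(x)=\sup_{\tau\le\tau_B}\mathbb E_x[X(\tau)-c\tau],\qquad x\ge B, \tag{1}$$

and a stopping time which attains the supremum. We put

$$\alpha=\frac{2\mu}{\sigma^2},\qquad \lambda=\frac{2c}{\sigma^2},\qquad \beta=-\frac c\mu,\qquad \Psi(x)=\int_x^\infty e^{-\alpha z^2/2}\,dz,$$

so that $X$ has generator $Lf=\frac12\sigma^2(f''-\alpha xf')$.

We will use the standard fact that $\mathbb E_x\tau_B<\infty$. To see it, note that $m(x)=\int_B^xe^{\alpha y^2/2}\Psi(y)\,dy$ solves $Lm=-\sigma^2/2$. Thus $m(X(t))+\sigma^2t/2$, stopped at $\tau_B$, is a nonnegative local martingale, and Fatou's lemma gives $\mathbb E_x\tau_B\le 2m(x)/\sigma^2$.

## 3. The solution

Assume that $B<\beta$, which says that the drift at $B$ exceeds $c$. The other case is settled in the remark after Theorem 1. Define

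$$\varphi(x)=e^{-\alpha x^2/2}+\lambda\Psi(x),\qquad G(x,p)=\int_x^p e^{\alpha y^2/2}\big(\varphi(y)-\varphi(p)\big)\,dy .$$

Since $\varphi'(x)=\alpha(\beta-x)e^{-\alpha x^2/2}$, the function $\varphi$ increases strictly up to $\beta$ and decreases strictly thereafter.

For fixed $p$, the smooth function $F(x)=x+G(x,p)$ has derivative $F'(x)=e^{\alpha x^2/2}(\varphi(p)-\lambda\Psi(x))$. Hence $F''=\alpha xF'+\lambda$, that is,

$$LF=c\quad\text{on }\mathbb R. \tag{2}$$

Part (i) of the following lemma is Lemma 1 of [9], and we prove it by essentially the same computation. Part (ii) is the domination on which everything else rests.

**Lemma 1.** *Let $B<\beta$.*

(i) *There is a $b\in(\beta,-B)$ such that $G(B,p)$ has the same sign as $p-b$ for all $p>B$.*

(ii) *If $p\ge b$, then $G(x,p)\ge0$ for all $x\ge B$, with strict inequality for $x\notin\{B,p\}$.*

*Proof.* (i) For $B<p\le\beta$, the integrand of $G(B,p)$ is negative. For $p>\beta$,

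$$\partial_pG(B,p)=-\varphi'(p)\int_B^pe^{\alpha y^2/2}\,dy>0.$$

Finally, $G(B,-B)>0$, because $|y|<-B$ implies $e^{-\alpha y^2/2}>e^{-\alpha B^2/2}$ and $\Psi(y)>\Psi(-B)$.

(ii) We have $\partial_xG(x,p)=e^{\alpha x^2/2}(\varphi(p)-\varphi(x))$. Since $p>\beta$, the shape of $\varphi$ gives an $a\in[B,\beta)$ such that this derivative is positive on $(B,a)$, negative on $(a,p)$, and positive on $(p,\infty)$. The first interval may be empty. The claim follows, as $G(B,p)\ge0$ by (i) and $G(p,p)=0$. ∎

We now state the main theorem of [9] with its original formulas.

**Theorem 1.** *Let $B<-c/\mu$. The equation*

$$\int_B^b e^{\alpha y^2/2}\Big(e^{-\alpha b^2/2}-\lambda\int_y^be^{-\alpha z^2/2}\,dz\Big)dy=b-B \tag{3}$$

*has exactly one solution $b>B$, and $b\in(-c/\mu,-B)$. The stopping time $\tau^*=\tau_B\wedge\tau^b$ is optimal in (1), and*

$$V(x)=\begin{cases}\displaystyle B+\int_B^x e^{\alpha y^2/2}\Big(e^{-\alpha b^2/2}-\lambda\int_y^be^{-\alpha z^2/2}\,dz\Big)dy, & B\le x<b,\\[2mm] x,& x\ge b.\end{cases} \tag{4}$$

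*Proof.* The integrand in (3) and (4) equals $1-e^{\alpha y^2/2}(\varphi(y)-\varphi(b))$. Therefore (3) reads $G(B,b)=0$, and Lemma 1(i) gives the first assertion. It also follows that the right-hand side of (4) is $x+G(x,\max(x,b))$.

Fix $x\ge B$, and set

$$p=\max(x,b),\qquad F(y)=y+G(y,p).$$

Then $F(x)$ is the claimed value, and $F(y)\ge y$ for all $y\ge B$ by Lemma 1(ii). By (2) and Itô's formula, $M(t)=F(X(t))-ct$ is a continuous local martingale. For $t\le\tau_B$ it satisfies

$$M(t)\ge X(t)-ct\ge B-c\tau_B,$$

where the last bound is integrable.

Choose stopping times $T_n\uparrow\infty$ such that $M$ stopped at $T_n$ is bounded. For any stopping time $\tau\le\tau_B$, Fatou's lemma gives

$$\mathbb E_x[X(\tau)-c\tau]\le\mathbb E_xM(\tau)\le\liminf_{n\to\infty}\mathbb E_xM(\tau\wedge T_n)=F(x). \tag{5}$$

It remains to see that $\tau^*$ attains this bound. If $x\ge b$, then $\tau^*=0$ and $F(x)=x$. If $x<b$, then $X(\tau^*)\in\{B,b\}$, where $F(y)=y$, so the first inequality in (5) is an equality. So is the second, by dominated convergence, since $|M(t)|\le\max_{[B,b]}|F|+c\tau_B$ for $t\le\tau^*$. ∎

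**Remark.** If $B\ge\beta$, then $\varphi$ is decreasing on $[B,\infty)$, so $G(y,p)\ge 0$ for all $y,p\ge B$. The bound (5) with $p=x$ gives $V(x)=x$, and immediate liquidation is optimal.

Theorem 2 of [9] is a direct consequence of the same lemma.

**Theorem 2.** *On the parameter set $\{(B,c): c\ge0,\ B<-c/\mu\}$, the barrier $b$ is strictly decreasing in $B$ and in $c$.*

*Proof.* Let $b$ be the barrier for $(B,c)$. By Lemma 1(i), it suffices to show that raising either parameter within the set, with $b$ held fixed, makes $G(B,b)$ positive.

If $B<\tilde B<\beta$, then $G(\tilde B,b)>0$ by Lemma 1(ii). If $\lambda$ is raised by $\delta>0$, then $G(B,b)$ changes from $0$ to

$$\delta\int_B^be^{\alpha y^2/2}\big(\Psi(y)-\Psi(b)\big)\,dy>0. \qquad ∎$$
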